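# Preferred Deals with a Common Value: A 3/5 Guarantee and an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A publisher who sells display advertising through preferred deals must rank the advertisers and fix a price and a minimum purchase for each. We study this problem when each valuation is a common value plus a private signal, all nonnegative and mutually independent. Mirrokni and Nazerzadeh showed that deals earn 1/3 of the expected highest valuation in this model, and a recent prophet inequality gives 0.41. We prove that a simple randomized algorithm earns 3/5 in expectation. On some instances no sequence of deals earns 0.706, so the ratio 0.745 known for independent valuations is out of reach. For explicitly listed finite distributions, we also give a polynomial-time approximation scheme: for every fixed ε > 0, it earns at least 1 − ε times the revenue of the best sequence of deals.

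## 1. INTRODUCTION

Publishers sell much of their best advertising space by contract. A preferred deal lets an advertiser inspect impressions ahead of others and buy the ones he wants at a fixed price. In return, he commits to a minimum volume. Whatever he declines passes to the next advertiser.

Mirrokni and Nazerzadeh [16] measure a sequence of such deals against the expected highest valuation, which bounds the revenue of every individually rational mechanism. Their main theorem guarantees 1/2 of this benchmark for independent valuations, and 1/3 for valuations with an additive common component. The tight constant for independent valuations is now known to be about 0.745 [14, 17]. The common-value case has lagged behind. Its difficulty is that a high valuation may reflect either a good match or an impression that everybody likes.

In this paper, we improve the common-value guarantee in the model of Section 2. We first show, in Section 3, that the best possible ratio is below 0.706. In Section 4, we present the Random-Threshold algorithm, which earns 3/5 of the benchmark in expectation. In Section 5, we compare with the optimal sequence of deals itself. For explicitly listed finite distributions, we come within a factor 1 − ε of it in polynomial time, for every fixed ε. To our knowledge, the best earlier factor for either comparison was 0.41, and no approximation scheme was known.

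### Related Work

**Preferred deals.** The model comes from [16]; see [13] for the journal version. Deng, Lahaie and Mirrokni [4] design deals under budgets and other convex constraints, which we do not consider.

**Correlated prophet inequalities.** A sequence of deals is a stopping rule whose order and thresholds are fixed in advance. Immorlica, Singla and Waggoner [12] study linearly correlated values. The closest work to ours is by Correa et al. [3], who call our setting the common-base model. For any prescribed order, they obtain 0.41 by using one threshold and always accepting the last value, and they show that such rules cannot reach 0.475. We follow them in conditioning on the common value and letting the last buyer collect it. We choose the order, so we do not settle their question of whether 1/2 is possible for every prescribed order.

**Independent values.** The constant 0.745 originates with Hill and Kertz [10]. It was attained with order selection by Peng and Tang [17] and by Li [14], who also reports concurrent work of Singhal. Decreasing thresholds in random order appear in [5, 6]. Feng et al. [7] use piecewise linear threshold schedules that depend only on the expected maximum, and our algorithm has this form. Lemma 1 is the usual split into threshold and surplus, as in [5, 7]. Our task is to make one schedule work under every shift of the values.

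**Approximation schemes.** Without a common value, finding the best order is NP-hard [1] and admits approximation schemes [8, 15, 18]. We borrow the idea of grouping buyers into a bounded number of blocks, as well as the classical trimming of a dynamic program [11]. What is new is the treatment of a common value with arbitrarily large support. AmaniHamedani et al. [2] approximate optimal stopping rules under correlation, but those rules may depend on past observations, which deals cannot do.

## 2. SETTING & PRELIMINARIES

There are $n$ buyers, and buyer $i$ values an impression at $v_i=\eta+\nu_i$. The common value $\eta$ and the signals $\nu_1,\dots,\nu_n$ are independent and nonnegative, with finite means. As in [16], buyers are risk-neutral, purchase requirements hold in expectation, and a buyer accepts any deal with nonnegative expected utility.

### 2.1 Preferred Deals

A **plan** $P$ is an ordering of the buyers together with thresholds $\theta_i\ge0$. Buyer $i$ *accepts* an impression if $v_i\ge\theta_i$, and the first buyer who accepts is the *winner*.

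Let $\mathcal I_i$ be the impressions that reach $i$. The plan is implemented by offering him the minimum fraction and price

$$\mu_i=\Pr_{\mathcal I_i}[v_i\ge\theta_i],\qquad \rho_i=\mathrm E_{\mathcal I_i}[v_i\mid v_i\ge\theta_i].\tag{1}$$

(A buyer who never wins is dropped.) Since $\rho_i\ge\theta_i$, buying exactly the impressions with $v_i\ge\theta_i$ is a best response, and it leaves him zero utility. The revenue is therefore the winner's expected valuation.

Conversely, under any deal a buyer takes his most valuable impressions and pays at most their expected value. Breaking ties by private coin flips only mixes plans. Hence the optimal revenue from deals, $\mathrm{OPT}$, is the supremum over plans, as in recursion (1) of [16].

### 2.2 Benchmark

Let $W=\max_i\nu_i$ and $M=\mathrm E[W]$. The benchmark is

$$B=\mathrm E[\max_i v_i]=\mathrm E[\eta]+M.$$

The case $M=0$ is trivial, so we assume $M>0$.

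Let $V_P(z)$ be the winner's expected signal when $\eta=z$, counting zero if nobody wins. Then $0\le V_P(z)\le M$. We *complete* a plan by resetting its last threshold to zero. This sells every impression and does not decrease $V_P$. The completed plan thus earns at least $\mathrm E[\eta]+\mathrm E[V_P(\eta)]$, and

$$\mathrm{OPT}=\mathrm E[\eta]+\sup_P\mathrm E[V_P(\eta)].\tag{2}$$

## 3. CHERRY-PICKING AND THE LIMITS OF DEALS

A threshold $\theta$ acts on a buyer's signal as the threshold $\theta-\eta$. When $\eta$ is large, an early buyer may take the impression although his signal is zero. When $\eta$ is small, the same buyer may pass on a good match. Different values of $\eta$ therefore compete for positions in the list, and this has a cost.

**Theorem 1 (Upper Bound).** *There are instances with identically distributed signals in which $\mathrm{OPT}<0.706\,B$.*

The proof is in Appendix A. The common value takes four values, and each stretch of the list can serve only one of them well.

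## 4. RANDOM-THRESHOLD ALGORITHM

The algorithm appears in Figure 1. Its order and thresholds depend on the distributions only through $M$. They are drawn once, before the deals are offered.

> **Figure 1: Random-Threshold ($\mathcal{RT}$)**
>
> **Input:** The buyers and their distributions.
> **Output:** A sequence of deals.
>
> 1. For each buyer independently, draw $\theta_i$ uniformly from $[0,M]$ with probability $0.7$, and uniformly from $[M,1.5M]$ otherwise.
> 2. Rank the buyers by decreasing threshold.
> 3. Complete the plan and return the deals (1).

**Theorem 2.** *In the model of Section 2, the expected per-impression revenue of $\mathcal{RT}$ is at least $\frac35\mathrm E[\max_i v_i]$. In particular, $\mathrm{OPT}\ge\frac35B$.*

In Appendix B, we prove the stronger statement that, for every $z\ge0$, the winner's expected valuation given $\eta=z$ is at least $\frac35(z+M)$.

Because the thresholds decrease along the list, a buyer who would accept with a zero signal comes after all buyers who would not. Raising $\eta$ merely leaves fewer buyers in the selective part of the list, and the higher common value pays for that loss. In the analysis, we split each signal at a cutoff. Above the cutoff we use independence. Below it we fix the signals and follow only the buyer with the highest one.

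## 5. APPROXIMATING THE OPTIMAL DEALS

Computing $\mathrm{OPT}$ exactly is NP-hard already for $\eta=0$ [1]. We show that it can be approximated arbitrarily well.

**Theorem 3.** *Suppose that $\eta$ and the signals have finite supports, with rational values and probabilities listed explicitly in $L$ bits. For every $\varepsilon\in(0,1)$, a deterministic algorithm finds a sequence of deals with revenue at least $(1-\varepsilon)\mathrm{OPT}$ in time $(2n/\varepsilon)^{O(\varepsilon^{-14})}\,\mathrm{poly}(L)$.*

The support of $\eta$ may be arbitrarily large. We cannot simply round $\eta$, because a tiny change in it can alter the winner with high probability.

The proof, in Appendix C, has three steps. First, any list can be cut into a bounded number of blocks, and each block can be nearly sorted by threshold at little cost. Second, for the resulting plans, $V_P$ is close to a function of bounded variation, so a bounded number of quantiles of $\eta$ suffices to evaluate all of them. Third, a dynamic program optimizes over these quantiles.

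## 6. CONCLUSION

With an additive common value, the worst-case ratio of optimal deals to the benchmark lies between 0.6 and 0.706. We have not determined its exact value. Whatever that value is, Theorem 3 attains it up to ε on explicitly listed instances. The exponent of the scheme is far too large for practical use, and reducing it is a natural next step. Another is to add budget constraints.

## APPENDIX

## A. PROOF OF THEOREM 1

Let $\eta=0,1,2,3$ with probabilities $g_k/38$, where $(g_0,\dots,g_3)=(25,9,3,1)$. Each signal equals

- $0.4$ with probability $2/n$,
- $1$ with probability $1/n$,
- $0.6n$ with probability $1/n^2$,

and is zero otherwise. Rare large values of this kind are standard [10]. As $n\to\infty$, we have $M\to1.6-0.6e^{-1}-0.4e^{-3}>1.3593$. Since $38\,\mathrm E[\eta]=18$, we get $38B>69.65$ for large $n$.

We first bound the largest expected signal $u_j$ that any stopping rule collects from $j\le n$ buyers. Let

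$$R(x)=0.6+(1-x)^++2(0.4-x)^+.$$

Then $u_0=0$ and

$$u_{j+1}-u_j=\mathrm E(\nu_1-u_j)^+\le R(u_j)/n.$$

On $[0,\infty)$, the function $R$ is Lipschitz and lies between $0.6$ and $2.4$. Hence $\int_0^{u_j}dx/R(x)\le j/n+O(1/n)$. For each fixed $\lambda>0.6$, it follows that

$$u_j\le \lambda\frac jn+A(\lambda)+O(1/n),\qquad A(\lambda)=\int_0^\infty\Big(1-\frac{\lambda}{R(x)}\Big)^+dx.\tag{3}$$

We use $(\lambda_0,\dots,\lambda_3)=(1,\frac{10}9,\frac{23}{15},\frac{14}5)$. Integration gives $A(\lambda_3)=0$ and

$$\begin{aligned}
A(\lambda_0)&=0.6-\tfrac13\ln2-\ln1.2<0.1867,\\
A(\lambda_1)&=\tfrac{22}{45}-\tfrac{10}9\big(\tfrac13\ln2+\ln1.08\big)<0.1467,\\
A(\lambda_2)&=\tfrac{13}{45}-\tfrac{23}{45}\ln\tfrac{36}{23}<0.06.
\end{aligned}$$

Now fix any plan. For $k=1,\dots,4$, let $T_k$ be the fraction of the list that precedes the first threshold at most $k$, with $T_k=1$ if there is none. Put $T_0=1$, $s_k=T_k-T_{k+1}$ for $k\le3$, and $s_4=T_4$. The $s_k$ are nonnegative and sum to one.

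Suppose $\eta=k$. The first $nT_{k+1}$ buyers accept only the signal $0.6n$, so they contribute at most $0.6T_{k+1}$. The next $ns_k$ buyers contribute at most $u_{ns_k}$. The following buyer, if there is one, accepts every impression and contributes at most $\mathrm E[\nu_1]=2.4/n$. By (3),

$$V_P(k)\le0.6\,T_{k+1}+\lambda_ks_k+A(\lambda_k)+O(1/n),$$

uniformly over plans.

Multiply by $g_k$, substitute $T_{k+1}=\sum_{j>k}s_j$, and sum over $k$. For $j\le3$, the coefficient of $s_j$ is $g_j\lambda_j+0.6\sum_{k<j}g_k=25$. The coefficient of $s_4$ is $22.8$. By (2), for large $n$,

$$38\,\mathrm{OPT}\le18+25+25(0.1867)+9(0.1467)+3(0.06)+O(1/n)<49.17.$$

Finally, $49.17/69.65<0.706$. ∎

The atoms are not essential. Adding independent uniform noise from $[0,\delta]$ to each signal raises $\mathrm{OPT}$ by at most $\delta$, because a threshold on a noisy signal is a random threshold on the original one. It does not lower $B$.

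## B. PROOF OF THEOREM 2

Scale so that $M=1$. Let $V(z)$ be the average of $V_P(z)$ over the plans drawn in steps 1 and 2. It suffices to prove

$$V(z)\ge0.6-0.4z\qquad\text{for all }z\ge0,\tag{4}$$

since the revenue is then at least $\mathrm E[\eta+0.6-0.4\eta]=0.6B$. Inequality (4) is trivial for $z\ge1.5$.

Fix $z<1.5$, put $x_i=\theta_i-z$, and let $g$ be the density of $x_i$. Call buyer $i$ *active at level* $x>0$ if $x<x_i\le\nu_i$. Let $S(x)$ be the probability that nobody is active at $x$. Let $S_i(x)\ge S(x)$ be the probability that nobody other than $i$ is active at $x$.

**Lemma 1.** *We have $V(z)\ge\int_0^\infty I(x)\,dx$, where*

$$I(x)=1-S(x)+g(x)\sum_i\mathrm E[(\nu_i-x)^+]\,S_i(x)\ \ge0.$$

*Proof.* Count only winners with $x_i>0$, and write the winner's signal as $x_i+(\nu_i-x_i)$. The winner has $x_i>x$ exactly when somebody is active at $x$. So the first part has expectation $\int_0^\infty(1-S)$.

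Given $x_i=x$, buyer $i$ wins exactly when $\nu_i\ge x$ and nobody else is active at $x$, apart from ties of probability zero. These two events are independent, which gives the second part. ∎

Suppose first that $1\le z<1.5$, and put $\ell=1.5-z\le\frac12$. On $(0,\ell)$ we have $g=0.6$ and $\sum_i\mathrm E(\nu_i-x)^+\ge\mathrm E(W-x)^+\ge1-x$. Therefore

$$I\ge1-S+0.6(1-x)S\ge0.6(1-x).$$

Thus $V(z)\ge0.6(\ell-\ell^2/2)\ge0.4\ell$, which is (4).

From now on, $z\le1$. Put $K=1-z$. The density $g$ equals $h=0.7$ on $(0,K)$ and $k=0.6$ on $(K,K+\frac12)$. Define the constants

$$a=\mathrm E(W-K)^+\in[0,1],\qquad m=1-ha,\qquad D=\frac{m^2}{2h(1+m)},$$

and the random variables

$$w=\min\{W,K\},\qquad d=\min\{(W-K)^+,\tfrac12\}.$$

Note that $\mathrm E[w]=1-a$. The *leader* is the buyer of smallest index whose signal is $W$.

**Lemma 2.** $\displaystyle\int_0^KI\ \ge\ haK+m(1-a)-D\,\mathrm E[(1-kd)^2].$

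*Proof.* Fix $x\in(0,K)$. Conditionally on all the signals, let $u$ be the probability that the leader is active at $x$, and $\sigma$ the probability that nobody else is. Then $S=\mathrm E[(1-u)\sigma]$. Split each surplus as

$$(\nu_i-x)^+=(\nu_i-K)^++(\min\{\nu_i,K\}-x)^+.$$

The first terms contribute at least $aS$ to the sum in Lemma 1. By independence, the second term of buyer $i$ contributes

$$\mathrm E\big[(\min\{\nu_i,K\}-x)^+\,\mathbf 1(\text{nobody other than $i$ is active at }x)\big].$$

Keeping only the leader in each realization, these contributions total at least $\mathrm E[(w-x)^+\sigma]$. Hence

$$I(x)\ge1-\mathrm E\big[\sigma\big(m(1-u)-h(w-x)^+\big)\big]\ge1-\mathrm E\big[\big(m(1-u)-h(w-x)^+\big)^+\big].$$

Now integrate over $x$ for fixed signals. For $x\ge w$, the positive part is at most $m$. For $x<w$, we have $u=h(w-x)+kd$, so the positive part equals

$$\big(m(1-kd)-(1+m)h(w-x)\big)^+.$$

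Its integral over $x<w$ is at most $D(1-kd)^2$. Therefore

$$\int_0^KI\ge K-m\,\mathrm E[K-w]-D\,\mathrm E[(1-kd)^2],$$

which is the claim. ∎

**Lemma 3.** $\displaystyle\int_K^{K+1/2}I\ \ge\ \frac{ka}2-\frac k2\,\mathrm E[d-d^2]+\frac{k(1-ka)}2\,\mathrm E[d^2].$

*Proof.* Let $x=K+y$ with $0<y<\frac12$, and put

$$r=\mathrm E(W-x)^+=a-\mathrm E[\min\{d,y\}].$$

The leader is active at $x$ with probability $k\,\mathrm E(d-y)^+$, so $1-S$ is at least this large. Since $r\le a$,

$$I(x)\ge1-S+krS=kr+(1-kr)(1-S)\ge kr+(1-ka)k\,\mathrm E(d-y)^+.$$

Integrate, using $\int_0^{1/2}\min\{d,y\}\,dy=(d-d^2)/2$ and $\int_0^{1/2}(d-y)^+dy=d^2/2$. ∎

We now add the two bounds. Since $hK+k/2=1-0.7z$,

$$V(z)\ge(1-0.7z)a+m(1-a)-D-k\,\mathrm E\Big[2d\big(\tfrac14-D\big)-d^2\big(1-\tfrac{ka}2-kD\big)\Big].$$

The function $D=\frac1{1.4}\big(m-1+\frac1{1+m}\big)$ is convex in $a$. Hence $1-0.3a-0.6D$ is concave in $a$. It exceeds $\frac23$ at $a=0$ and at $a=1$, and so on all of $[0,1]$. Maximizing the quadratic over $d\ge0$ gives

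$$V(z)-(0.6-0.4z)\ \ge\ (1+z)(0.4-0.7a)+0.7a^2-\varphi(a),\tag{5}$$

where

$$\varphi(a)=D+0.9\big((\tfrac14-D)^+\big)^2.$$

This expression is increasing and convex in $D\ge0$, so $\varphi$ is convex in $a$. Direct evaluation gives

$$\varphi(0)<0.358,\quad\varphi(0.3)<0.25,\quad\varphi(\tfrac47)<0.168,\quad\varphi(1)<0.086.$$

By convexity, $\varphi$ lies below the lines in the following table. The right side of (5) is smallest at $z=0$ when $a\le\frac47$, and at $z=1$ otherwise. This gives the last column.

| Range of $a$ | Upper bound on $\varphi(a)$ | Lower bound on (5) |
|---|---|---|
| $[0,0.3]$ | $0.358-0.36a$ | $0.7a^2-0.34a+0.042$ |
| $[0.3,\frac47]$ | $0.32-0.23a$ | $0.7a^2-0.47a+0.08$ |
| $[\frac47,1]$ | $0.278-0.192a$ | $0.7a^2-1.208a+0.522$ |

The discriminants of the three quadratics are $-0.002$, $-0.0031$ and $-0.002336$. All three quadratics are therefore positive, which proves (4) and the theorem. ∎

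## C. PROOF OF THEOREM 3

Scale so that $M=1$, and assume that $Z=1/\varepsilon$ is an integer. We obtain revenue $(1-19\varepsilon)\mathrm{OPT}$, and rescaling $\varepsilon$ then gives the theorem. Put

$$F(P)=\mathrm E[V_P(\eta)\,\mathbf 1(\eta\le Z)].$$

By Markov's inequality,

$$F(P)\le\mathrm E[V_P(\eta)]\le F(P)+\varepsilon\,\mathrm E[\eta].\tag{6}$$

A *round* is a sequence of cells with labels $Z+1,\ Z+1-\varepsilon,\ \dots,\ \varepsilon,\ 0$, in this order. Concatenate $5\varepsilon^{-4}$ rounds. This yields $C\le15\varepsilon^{-6}$ cells, with labels $t_1,\dots,t_C$. A **cell plan** gives each buyer a cell $\ell$ and a threshold in $[t_\ell,t_\ell+\varepsilon]$. It orders the buyers by cell, and by index within a cell.

**Lemma 4.** *For every plan $P$, there is a cell plan $P'$ such that $V_{P'}(z)\ge V_P(z)-4\varepsilon$ for all $z\in[0,Z]$.*

*Proof.* First lower each threshold above $Z+1$ to $Z+1$, one buyer at a time. For $z\le Z$, any newly accepted signal is at least $1$. It displaces a later winner whose conditional expected signal is at most $1$. So nothing is lost, and we may assume that all thresholds are at most $Z+1$.

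Define the weight of buyer $i$ as

$$\sum_{z'\in\{0,\varepsilon,\dots,Z\}}\mathrm E[\nu_i\,\mathbf 1(i\text{ wins when }\eta=z')].$$

The total weight is at most $2\varepsilon^{-2}$. Cut the list into consecutive blocks as follows: start a block with the next buyer, and extend it as long as its weight stays at most $\varepsilon^2$. Two consecutive blocks together weigh more than $\varepsilon^2$, so there are at most $5\varepsilon^{-4}$ blocks. Every block with more than one buyer weighs at most $\varepsilon^2$.

To form $P'$, keep the thresholds and assign the blocks to successive rounds. Within his round, buyer $i$ goes to the cell labeled $\varepsilon\lfloor\theta_i/\varepsilon\rfloor$.

Fix $z\in[0,Z]$, and let $z'$ be the multiple of $\varepsilon$ with $z'\le z<z'+\varepsilon$. The two plans sell the impression in the same block. Suppose the winner changes from $i$ to $j\ne i$. Then $j$ follows $i$ in $P$ and precedes him in $P'$. Hence $\theta_j>\theta_i-\varepsilon$, and so $\nu_j>\theta_i-\varepsilon-z$. If $i$ would reject at $z'$, then

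$$\nu_i<\theta_i-z'<\nu_j+2\varepsilon,$$

and the loss is at most $2\varepsilon$. Otherwise we charge the whole of $\nu_i$ to the block.

Consider a block with more than one buyer, and define:

- $s$, the probability that the block is reached at $z$;
- $q$, the probability that some member accepts at $z$;
- $r\le1$, the expected signal of the first member, in the order of $P$, who accepts at $z'$, counting zero if none does.

A charge to $i$ requires that the block is reached, that the earlier members reject at $z$ and hence at $z'$, that $i$ accepts at $z'$, and that a later member accepts at $z$. These events involve disjoint sets of signals. Summing over $i$, the expected charge to the block is at most $srq$.

The block is at least as likely to be reached at $z'$ as at $z$, so its weight bound gives $sr\le\varepsilon^2$. Also, $sq$ is the probability that the sale occurs in this block. The blocks with $s\ge\varepsilon$ have $r\le\varepsilon$, so their charges total at most $\varepsilon$. The blocks with $s<\varepsilon$ lie in a suffix that is reached with probability below $\varepsilon$, so their charges also total at most $\varepsilon$. The expected loss is therefore at most $4\varepsilon$. ∎

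Let $N=(C+2)(Z+1)/\varepsilon$, and let $Q$ be the quantile function of $\eta$. For $r=1,\dots,N$, put $y_r=Q((r-\frac12)/N)$. Define

$$\widehat F(P)=\frac1N\sum_{r:\,y_r\le Z}V_P(y_r).$$

**Lemma 5.** *Every cell plan satisfies $|F(P)-\widehat F(P)|\le3\varepsilon$.*

*Proof.* Append a dummy buyer, in a cell of his own, whose signal, threshold and label are zero. There is now always a winner $i(z)$. Let $t(z)$ be the label of his cell, and set

$$f(z)=\mathrm E[\nu_{i(z)}-\theta_{i(z)}]+\mathrm E[t(z)]\quad\text{for }z\le Z,$$

with $f(z)=0$ for $z>Z$. Then $V_P-\varepsilon\le f\le V_P$ on $[0,Z]$.

Fix the signals and increase $z$. The winner can only move earlier in the list. If $i$ wins at $z$ and an earlier buyer $j$ wins at a larger value, then $j$ rejected at $z$, so

$$\nu_j-\theta_j<-z\le\nu_i-\theta_i.$$

The first term of $f$ is thus nonincreasing on $[0,Z]$, and it lies in $[-Z,1]$. The winner's cell changes at most $C$ times, and each change moves $t(z)$ by at most $Z+1$. The jump of $f$ at $Z$ is at most $1$. Hence $f$ has total variation at most $(C+2)(Z+1)=\varepsilon N$.

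Since $Q$ is monotone, the same bound holds for $f\circ Q$. On each of $N$ equal subintervals of $(0,1)$, this function differs from its midpoint value by at most its variation there. Summing gives

$$\Big|\mathrm E[f(\eta)]-\frac1N\sum_rf(y_r)\Big|\le\varepsilon.$$

Replacing $f$ by $V_P$ on $[0,Z]$ changes each of the two terms by at most $\varepsilon$. ∎

**Lemma 6.** *A cell plan that maximizes $\widehat F$ up to an additive $\varepsilon$ can be found in time $(2n/\varepsilon)^{O(CN)}\mathrm{poly}(L)$.*

*Proof.* The *candidate* thresholds for buyer $i$ in cell $\ell$ are $t_\ell+\varepsilon$ and the numbers $y_r+x\in[t_\ell,t_\ell+\varepsilon]$ with $x$ in the support of $\nu_i$. Rounding a threshold up to a candidate changes no decision at any $y_r$. We may therefore use candidates only.

Place the buyers in order of index. For each cell $\ell$ and each $r$, record two numbers about the buyers placed in that cell so far, taking $\eta=y_r$. The first, $s_{\ell r}$, is the probability that they all reject. The second, $b_{\ell r}$, is the expected signal of the first one who accepts, counting zero if none does. Both lie in $[0,1]$, and initially they equal $1$ and $0$. Placing $i$ in cell $\ell$ with threshold $\theta$ updates them to

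$$s_{\ell r}\Pr[y_r+\nu_i<\theta]\qquad\text{and}\qquad b_{\ell r}+s_{\ell r}\,\mathrm E[\nu_i\mathbf 1(y_r+\nu_i\ge\theta)].$$

Once all buyers are placed,

$$\widehat F=\frac1N\sum_{r:\,y_r\le Z}\ \sum_{\ell=1}^C b_{\ell r}\prod_{j<\ell}s_{jr}.\tag{7}$$

Divide $[0,1]^{2CN}$ into cubes of side $\delta=\varepsilon/(2C^2n^2)$. At step $i$, extend each stored partial plan by every cell and candidate for buyer $i$. Then keep one partial plan, with its exact record, from each occupied cube. At the end, return the stored plan that maximizes (7).

Fix an optimal cell plan with candidate thresholds. We claim that after step $i$, some stored plan is within $i\delta$ of its prefix in every $s$-coordinate, and within $i^2\delta$ in every $b$-coordinate. Indeed, extend the plan given by step $i-1$ with the optimal plan's choice for buyer $i$. The $s$-error does not grow. The $b$-error grows by at most $(i-1)\delta$, because $\mathrm E[\nu_i]\le1$. Passing to the cube's representative adds at most $\delta$ to each, and the claim follows.

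The final error in (7) is thus at most $C(n^2\delta+Cn\delta)\le\varepsilon$. Each step stores at most $(1+1/\delta)^{2CN}$ plans, and all numbers have polynomial bit length. ∎

We are now ready to prove the theorem. Let $\widehat P$ be the plan from Lemma 6. Take any plan $P$, and let $P'$ be given by Lemma 4. By Lemmas 4–6,

$$F(\widehat P)\ge\widehat F(\widehat P)-3\varepsilon\ge\widehat F(P')-4\varepsilon\ge F(P')-7\varepsilon\ge F(P)-11\varepsilon.$$

By (2) and (6), the completion of $\widehat P$ earns at least

$$\mathrm{OPT}-11\varepsilon-\varepsilon\,\mathrm E[\eta]\ \ge\ \mathrm{OPT}-11\varepsilon B\ \ge\ (1-19\varepsilon)\mathrm{OPT},$$

where the last step uses Theorem 2. The value $M$, the quantiles and the deal terms (1) are computable exactly in polynomial time. Since $CN=O(\varepsilon^{-14})$, the running time is as stated. ∎

## D. REFERENCES

[1] S. Agrawal, J. Sethuraman, and X. Zhang. On optimal ordering in the optimal stopping problem. *EC*, 2020.

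[2] A. AmaniHamedani, A. Aouad, S. Işık, T. Kesselheim, and A. Saberi. Bayesian optimal stopping: Invincible prophets and achievable philosophers. arXiv:2611.26829, 2026.

[3] J. Correa, M. Fichtl, R. Jlibene, R. Laraki, V. Livanos, K. Schewior, and V. Verdugo. Threshold dynamics and correlated prophet inequalities. arXiv:2607.09887, 2026.

[4] Y. Deng, S. Lahaie, and V. Mirrokni. Preferred deals in general environments. *IJCAI*, pages 231–237, 2019.

[5] S. Ehsani, M. Hajiaghayi, T. Kesselheim, and S. Singla. Prophet secretary for combinatorial auctions and matroids. *SODA*, 2018.

[6] H. Esfandiari, M. Hajiaghayi, V. Liaghat, and M. Monemizadeh. Prophet secretary. *ESA*, 2015.

[7] Y. Feng, Y. Jin, X. Wu, and X. Xiang. Mean-only prophet inequalities. arXiv:2610.24711, 2026.

[8] H. Fu, J. Li, and P. Xu. A PTAS for a class of stochastic dynamic programs. *ICALP*, 2018.

[9] R. P. Kertz. Stop rule and supremum expectations of i.i.d. random variables: A complete comparison by conjugate duality. *Journal of Multivariate Analysis*, 19, 1986.

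[10] T. P. Hill and R. P. Kertz. Comparisons of stop rule and supremum expectations of i.i.d. random variables. *Annals of Probability*, 10, 1982. The limiting constant is identified in [9].

[11] O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22, 1975.

[12] N. Immorlica, S. Singla, and B. Waggoner. Prophet inequalities with linear correlations and augmentations. *EC*, 2020.

[13] A. Kim, V. Mirrokni, and H. Nazerzadeh. Deals or no deals: Contract design for online advertising. *Operations Research*, pages 1450–1467, 2021.

[14] D. Li. The sharp order-selection prophet inequality. arXiv:2612.23684, 2026.

[15] A. Liu, R. Paes Leme, M. Pál, J. Schneider, and B. Sivan. Variable decomposition for prophet inequalities and optimal ordering. *EC*, 2021.

[16] V. Mirrokni and H. Nazerzadeh. Deals or no deals: Contract design for online advertising. *WWW*, 2017.

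[17] B. Peng and Z. G. Tang. Order-selection prophet inequality goes i.i.d. arXiv:2610.34892, version 2, 2026.

[18] D. Segev and S. Singla. Efficient approximation schemes for stochastic probing and selection-stopping problems. arXiv:2007.13121, 2020.
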